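# Near-Minimax Memory Gating When Eviction Censors the Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent learns that a fact is useful only if the fact is still stored when it is needed. In a finite memory bank, each admission can therefore destroy both future reward and future feedback. We study this problem with $T$ facts, $B\le T/2$ slots, and $N\ge2$ competing gates that read the facts but not the retrieval outcomes. Retrievals are fixed in advance and each fact has bounded total utility. We make no stochastic assumption and place no bound on the delays. Under first-in-first-out eviction, the minimax expected regret is $\tilde\Theta(T\wedge(BT^2\log N)^{1/3})$. One extra slot, which only watches a fact and earns nothing, lowers it to $\tilde\Theta(T\wedge\sqrt{BT\log N})$. Observing every miss would not improve this rate. We also determine the rate, up to logarithms, for every rental price of the extra slot. A learner that chooses its own evictions attains the square-root rate with no extra slot when $B^3\log_2N\ge T$, although its regret is still $\tilde\Theta(T^{2/3})$ for fixed $B$ and $N$. All upper bounds come from one algorithm, which enumerates the $N$ competitors.

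## 1 Introduction

Language-model agents extract facts from conversations and keep some of them in a bank of limited size. Ji et al. (2026) proposed learning the admission rule, or *gate*, from each user's later retrievals. They evaluate a gate by the fraction of retrieval hits that it realizes in a bank of $B$ slots with first-in-first-out (FIFO) eviction.

Their regret theorem concerns a surrogate problem. In it, storage has a fixed price, no fact is evicted, utility is linear and stationary, and a known window captures a known share of the delays. They leave repeated retrievals, occupancy-dependent storage costs and evolving users open. They also report that a fact may be evicted before its first hit, since the average delay exceeds some of their budgets.

This last effect changes the learning problem. A generous gate shortens the life of every stored fact and hides late hits. A strict gate hides the hits of the facts it skips. We ask how well a learner can compete with the best gate on the retained hits themselves, and how much of its regret is due to the eviction rule.

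Throughout, the facts and retrievals form an arbitrary sequence fixed in advance, each fact has total utility at most one, and the competing policies depend only on contexts. For $T\ge2B$ and $N\ge2$, our contributions are the following.

- **The rate of FIFO gating.** The minimax regret against $N$ gates is $\tilde\Theta(T\wedge(BT^2\log N)^{1/3})$. The upper bound allows arbitrary delays. The lower bound already holds for linear threshold gates, at most one hit per fact, and delays at most $6B$.
- **The value of one probe.** Suppose the learner can watch facts outside the bank at price $c$ per fact per round. The minimax regret becomes
$$\tilde\Theta\Big(T\wedge\big(\sqrt{BT\log N}+((c\wedge1)BT^2\log N)^{1/3}\big)\Big),$$
and one probe at a time suffices. Up to a logarithm, one free probe is as good as observing all misses.
- **The value of choosing evictions.** With $B$ slots, no probes and free eviction, the rate is $\tilde\Theta(T\wedge\sqrt{BT\log N})$ whenever $B^3\log_2N\ge T$. For fixed $B$ and $N$ it is $\tilde\Theta(T^{2/3})$. Between these two regimes our bounds do not match.

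The upper bounds extend to warm starts and evolving users. They also lead to a characterization of the learnable classes of gates.

**Notation.** We write $x\wedge y=\min\{x,y\}$, $\Lambda=\log_2N$ and $\ell=\log_2(2T)$. The symbol $\lesssim$ hides absolute constants, and $\tilde\Theta$ also hides powers of $\ell$. For a distribution $w$ and functions $f,g$ on a finite set, $\langle w,f\rangle$, $\mathrm{Var}_w(f)$ and $\mathrm{Cov}_w(f,g)$ denote the mean, variance and covariance under $w$. Inequalities between functions are pointwise.

## 2 Related Work

**Agent Memory and Caching.** Ji et al. (2026) bound the regret of their surrogate problem by $\tilde O(T\epsilon\wedge(d\sqrt T+md)/\kappa_m)$. Here $d$ is the dimension, $\epsilon$ the warm-start error, and $\kappa_m$ the probability that a delay is at most $m$. Sun et al. (2026) bound eviction regret under stochastic item utilities. Liu et al. (2026) study censored feedback for instructions selected from a persistent pool. In no-regret caching (Paschos et al., 2019), misses are observed and files can be fetched again. Neither is possible here. Our probe resembles a ghost entry of the ARC cache (Megiddo and Modha, 2003).

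**Learning with Delays and Limited Tracking.** The closest feedback model is that of Ryabchenko et al. (2025, 2026), where delayed feedback arrives only for continuously tracked rounds. For round-dependent delays and full-information feedback, they recover the unconstrained rate with order $\log T$ tracking slots. Their tracking set does not affect rewards, and their bounds depend on the delays. We borrow from them the ideas of sampling one representative per batch and of heavy-tailed tracking times. Our new ingredient is a correction that cancels the correlations caused by using one slot at all time scales.

**Learning with Switching and Observation Costs.** Combining online algorithms through rarely switching experts goes back to Blum and Burch (2000) and Geulen et al. (2010). Treating each gate as an arm of a batched bandit (Arora et al., 2012) costs a power of $N$. Priced or budgeted observations are studied by Seldin et al. (2014) and Cheng et al. (2023).

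Our lower bound uses the multiscale random walk of Dekel et al. (2014) and their method of charging information to switches. It also repeats outcomes across a block, as in Weinberger and Ordentlich (2002). These tools do not apply directly, because a bank can hold facts from two gates at once. One-sided feedback with switching costs is not enough either: two-action apple tasting with switching costs has $\sqrt T$ regret (Cesa-Bianchi et al., 2026). The new part is an arrival pattern in which FIFO makes a single informative look at the other gate cost order $B$.

## 3 Algorithm and Analysis

### 3.1 Problem Setup

#### 3.1.1 Interaction Protocol

Before play, the environment fixes contexts $x_1,\dots,x_T$ and utilities $u_{s,t}\ge0$ for $s\le t\le T$. The number $u_{s,t}$ is the value of having fact $s$ in the bank in round $t$.

**Assumption 1.** Every fact $s$ satisfies $\sum_tu_{s,t}\le1$.

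The bank $\mathcal M_0$ and the probe set $\mathcal Q_0$ are empty. Round $t$ has three steps.

1. The learner sees $x_t$ and adds or skips fact $t$. The bank $\mathcal M_t$ consists of the last $B$ facts added, or all of them if there are fewer.
2. The learner chooses a probe set $\mathcal Q_t\subseteq\mathcal Q_{t-1}\cup\mathcal M_{t-1}\cup\{t\}$.
3. It earns $\sum_{s\in\mathcal M_t}u_{s,t}-c|\mathcal Q_t|$ and observes $u_{s,t}$ for $s\in\mathcal M_t\cup\mathcal Q_t$.

The price $c\in[0,\infty]$ and the horizon $T$ are known. The value $c=\infty$ forbids probes and gives plain FIFO gating.

#### 3.1.2 Learning Objective

A *gate* $\pi$ maps each history $(x_1,\dots,x_t)$ to add or skip. Run alone from round 1, it produces FIFO banks $\mathcal M^\pi_t$ and earns
$$G(\pi)=\sum_{t=1}^T\sum_{s\in\mathcal M_t^\pi}u_{s,t}.$$
The regret against a known class $\Pi$ is $\max_{\pi\in\Pi}G(\pi)$ minus the learner's expected total reward. Let $\mathcal R_c(T,B,N)$ be the minimax regret for the worst class of at most $N$ gates.

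In the *free-eviction* variant there are no probes, and the learner chooses any $\mathcal M_t\subseteq\mathcal M_{t-1}\cup\{t\}$ with $|\mathcal M_t|\le B$. The competing policies have the same freedom and still depend only on contexts. We write $\mathcal R^{\rm free}(T,B,N)$ for its minimax regret.

**Remark 1.** Ji et al. (2026) also fix the set $\mathcal H$ of valid hits before the gate is run. If no fact has more than $\nu$ hits, give each hit utility $1/\nu$. Their retention rate is then exactly $\nu G(\pi)/|\mathcal H|$. Some bound like Assumption 1 is necessary. With $B=1$ and two initial facts, a random one of which earns one in every later round, any learner has linear regret.

### 3.2 Online Adaptation

The algorithm has a depth $K\ge1$ and a sampling rate $r\in(0,1]$. It divides time into *epochs* of length $D=B2^{K-1}$. Repeatedly halving an epoch gives a binary tree of *blocks*, where a block of level $k\in\{0,\dots,K-1\}$ has length $B2^k$.

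**Sampling.** Start at the root of the epoch. On reaching a block of level $k$, declare it a *leaf* with probability $1/(k+1)$. Otherwise split it and continue independently in both halves. The leaves partition the epoch. Each leaf is *active* independently with probability $r$. In an active leaf $I$, the learner picks a uniformly random fact $s_I\in I$ and watches it from its arrival until $I$ ends.

**Estimation.** For a block $I$ and $s\in I$, let $\mathcal T_I(s)$ be the set of rounds $t\ge s$ for which $I$ is the smallest block containing both $s$ and $t$. Define
$$h_{I,s}(\pi)=\sum_{t\in\mathcal T_I(s)}u_{s,t}\mathbf 1\{s\in\mathcal M_t^\pi\},\qquad X_I=\begin{cases}\dfrac{K|I|}{r}\,h_{I,s_I}&\text{if $I$ is an active leaf,}\\ 0&\text{otherwise.}\end{cases}$$
The learner can simulate every $\mathcal M_t^\pi$, so it knows the function $X_I$ on $\Pi$ when $I$ ends.

**Tilting.** While one fact is watched for a long time, no other fact is sampled. The estimation errors are therefore correlated. For disjoint blocks $I,J$ of an epoch, let
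$$\omega(I,J)=K/k,\quad\text{where $k\ge1$ is the level of the smallest block containing both.}$$
Define $\omega(I,t)$ in the same way for a round $t\notin I$ of that epoch. Lemma 2 shows that $\omega$ is the pair correlation of the sampling scheme. Within an epoch, the algorithm weights past estimates by $\omega$, so recent evidence counts more. The reward gained from this tilt pays for the cross terms in the variance.

We write $I<t$ if $I$ belongs to the epoch of $t$ and ends before $t$.

> **Algorithm 1 (Probe-and-Tilt).**
> **Require:** class $\Pi$, prior $\mu$, depth $K$, rate $r$.
> Set $\eta=r/(2K^2D)$ and $w=\mu$. For each epoch:
> 1. Draw the leaves, the active leaves and the facts $s_I$.
> 2. In each round $t$, compute
> $$z_t=2\sum_{I<t}\omega(I,t)X_I,\qquad p_t(\pi)=w(\pi)\big(1+\eta z_t(\pi)-\eta\langle w,z_t\rangle\big).$$
> In the first round of the epoch, draw $\pi_t\sim p_t$. In later rounds, keep $\pi_{t-1}$ with probability $1\wedge\frac{p_t(\pi_{t-1})}{p_{t-1}(\pi_{t-1})}$, and otherwise draw $\pi_t$ proportionally to $(p_t-p_{t-1})_+$. Follow the decision of $\pi_t$, and watch $s_I$ as scheduled.
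> 3. When the epoch ends, set $X=\sum_IX_I$ and update $w(\pi)\propto w(\pi)e^{\eta X(\pi)}$.

There are three ways to watch $s_I$. Each has an effective price $q$ per round of an active leaf.

| Implementation | Action during an active leaf $I$ | $q$ |
|---|---|---|
| Rent (FIFO with probes) | Put $s_I$ in a probe. | $c$ |
| Freeze (FIFO, no probes) | Override $\pi_t$: add $s_I$ and skip all other facts. | $2$ |
| Borrow (free eviction) | Give $s_I$ a uniformly random slot of the bank. | $2/B$ |

### 3.3 Regret Guarantees

Define
$$\Psi_c=T\wedge\Big(\sqrt{BT\Lambda}+\big((c\wedge1)BT^2\Lambda\big)^{1/3}\Big).$$

**Theorem 1 (FIFO eviction).** Under Assumption 1, for all $N\ge2$, $T\ge2B$ and $c\in[0,\infty]$,
$$\ell^{-2/3}\,\Psi_c\ \lesssim\ \mathcal R_c(T,B,N)\ \lesssim\ \ell\,\Psi_c .$$
The upper bound needs at most one probe at a time. The lower bound holds with binary utilities, delays at most $6B$, and gates $\mathbf 1\{\langle\vartheta,x_t\rangle\ge1/2\}$ with $\vartheta\in\{\pm1\}^{\lfloor\Lambda\rfloor}$. Moreover, regret $\Omega(\Psi_0)$ is unavoidable even for a learner that evicts freely and observes every $u_{s,t}$ at the end of round $t$.

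For $c\ge1$, $\Psi_c$ has order $T\wedge(BT^2\Lambda)^{1/3}$. No delay parameter appears in the theorem. The reason is that at any moment a policy can still profit from at most $B$ past facts.

**Theorem 2 (Free eviction).** Under Assumption 1, for all $N\ge2$ and $T\ge2B$,
$$T\wedge\Big(\sqrt{BT\Lambda}+\Big(\frac{T^2\Lambda}{B^2\ell^2}\Big)^{1/3}\Big)\ \lesssim\ \mathcal R^{\rm free}(T,B,N)\ \lesssim\ \ell\,\Big(T\wedge\big(\sqrt{BT\Lambda}+(T^2\Lambda)^{1/3}\big)\Big).$$
The bounds match up to logarithms when $B^3\Lambda\ge T$ and when $B=O(1)$.

Every FIFO gate is a free-eviction policy. So when $B^3\Lambda\ge T$, the gap between the two rates of Theorem 1 is due to the eviction rule: the same $B$ slots and the same feedback suffice for the faster rate.

**Corollary 1.** In the setting of Theorem 1, the following hold.

1. *Warm start.* Given a prior $\mu$ and any $\Lambda\ge1$, regret $O(\ell\Psi_c)$ is achievable against all gates with $\mu(\pi)\ge2^{-\Lambda}$.
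2. *Evolving users.* Against schedules that switch among $N$ gates at most $S$ times, the upper bound holds with $\Lambda=(S+1)\log_2(NT)$.
3. *Linear gates.* For threshold gates in $\mathbb R^d$ with $b$-bit weights and threshold, the upper bound holds with $\Lambda=b(d+1)$.
4. *Learnability.* Fix $B$ and $c$. A class of gates that depend only on the current context admits $o(T)$ regret if and only if its Littlestone dimension is finite.

Appendices A–C contain the proofs.

## 4 Conclusion and Future Work

We determined, up to logarithms, the regret of FIFO memory gating on oblivious sequences with bounded utility per fact. One free probe recovers the full-information rate. Control over eviction does the same when $B^3\log_2N\ge T$.

Three questions remain. The free-eviction rate for intermediate $B$ is not settled. Algorithm 1 enumerates $\Pi$, so it is not efficient for high-dimensional linear gates. Our competitors also exclude policies that react to their own hits, such as LRU.

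## Appendix A. Proof of the Upper Bounds

Assume $D\le T$. Complete the last epoch with rounds of zero utility, so there are at most $2T$ rounds and $2T/D$ epochs. Define
$$H_I=\sum_{s\in I}h_{I,s},\qquad g_s=\sum_{I\ni s}h_{I,s}.$$
Then $g_s(\pi)\in[0,1]$ is the utility that $\pi$ collects from fact $s$ within the epoch of $s$.

### A.1 The Estimator

**Lemma 1.** Every block $J$ satisfies $H_J\le B$ and $\sum_{I\subseteq J}H_I\le|J|$.

*Proof.* A block of level 0 contains $B$ facts. At a higher level, $h_{J,s}(\pi)>0$ requires that $s$ lie in the left half of $J$ and be held by $\pi$ in some round of the right half. Evicted facts never return, so $\pi$ holds $s$ when the left half ends. At most $B$ facts qualify, and each contributes at most one. Finally, $\sum_{I\subseteq J}H_I\le\sum_{s\in J}g_s\le|J|$. ∎

**Lemma 2.** Within an epoch, the following hold for all $\pi,\pi'$.

1. $\mathbb EX_I=H_I$ and $0\le X\le KD/r$.
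2. $\sum_I\mathbb E[X_I(\pi)^2]\le K^2DB/r$.
3. For disjoint $I,J$, $\mathbb E[X_I(\pi)X_J(\pi')]=\omega(I,J)H_I(\pi)H_J(\pi')$. For $I\subsetneq J$, the product $X_I(\pi)X_J(\pi')$ is zero.

*Proof.* By induction from the root, a block of level $k$ is reached with probability $(k+1)/K$. It is therefore split with probability $k/K$ and is a leaf with probability $1/K$. This gives $\mathbb EX_I=H_I$. The leaves have total length $D$, which bounds $X$.

Since $h_{I,s}\le1$, Lemma 1 gives
$$\mathbb E[X_I(\pi)^2]=\frac{K|I|}r\sum_{s\in I}h_{I,s}(\pi)^2\le\frac{K|I|B}{r}.$$
Part 2 follows from $\sum_I|I|=KD$.

Let $I,J$ be disjoint, with smallest common block at level $k$. Given that this block is split, $I$ and $J$ are leaves independently, each with probability $(1/K)/(k/K)=1/k$. Both are leaves with probability
$$\frac kK\cdot\frac1{k^2}=\frac{\omega(I,J)}{K^2}.$$
Their activations and sampled facts are independent, which proves the identity. Two distinct nested blocks cannot both be leaves. ∎

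Since $\omega\le K$, part 1 gives $0\le\eta z_t\le1$. Thus $p_t$ is a probability distribution.

### A.2 Cancellation of the Cross Terms

**Lemma 3.** Condition on the weights $w$ at the start of an epoch. Summing over the rounds of that epoch,
$$\mathbb E\sum_t\langle p_t,g_t\rangle\ \ge\ \frac1\eta\,\mathbb E\log\langle w,e^{\eta X}\rangle-\frac32B .$$

*Proof.* By the definition of $p_t$,
$$\langle p_t,g_t\rangle=\langle w,g_t\rangle+\eta\,\mathrm{Cov}_w(z_t,g_t).$$
The first terms sum to $\mathbb E\langle w,X\rangle$. The functions $g_t$ are deterministic, so
$$\mathbb E\sum_t\mathrm{Cov}_w(z_t,g_t)=2\sum_J\sum_{t\in J}\sum_{I<t}\omega(I,t)\,\mathrm{Cov}_w(H_I,h_{J,t}).$$
In each term, either $I$ lies entirely before $J$, or $I\subsetneq J$.

In the first case $\omega(I,t)=\omega(I,J)$. By Lemma 2(3), these terms sum to
$$2\sum_{I\text{ before }J}\omega(I,J)\,\mathrm{Cov}_w(H_I,H_J)=\mathbb E\,\mathrm{Var}_w(X)-\sum_I\mathbb E\,\mathrm{Var}_w(X_I).$$
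By Lemma 2(2), this is at least $\mathbb E\,\mathrm{Var}_w(X)-K^2DB/r$.

For the second case, nonnegative functions satisfy $\mathrm{Cov}_w(f,g)\ge-\langle w,f\rangle\langle w,g\rangle$. By Lemma 1, these terms sum to at least
$$-2K\sum_J|J|\,\langle w,H_J\rangle\ge-2K^2DB.$$

Since $3\eta K^2DB/r=3B/2$, we obtain
$$\mathbb E\sum_t\langle p_t,g_t\rangle\ge\mathbb E\big[\langle w,X\rangle+\eta\,\mathrm{Var}_w(X)\big]-\tfrac32B.$$
Finally, apply $e^x\le1+x+x^2$, valid for $x\le1$, to $x=\eta(X-\langle w,X\rangle)$. It shows that the bracket is at least $\eta^{-1}\log\langle w,e^{\eta X}\rangle$. ∎

### A.3 From Distributions to a Bank

**Lemma 4.** For each implementation and every $\pi$ with $\mu(\pi)>0$, the regret against $\pi$ is at most
$$\frac{2K^2D}{r}\log\frac1{\mu(\pi)}+\frac{12BT}{D}+2qrT. \tag{1}$$

*Proof.* **The comparator.** Sum Lemma 3 over the epochs. The logarithmic terms telescope to
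$$\frac1\eta\log\Big\langle\mu,\exp\Big(\eta\sum_{\rm epochs}X\Big)\Big\rangle\ge\sum_{\rm epochs}X(\pi)-\frac1\eta\log\frac1{\mu(\pi)}.$$
The sum on the right has expectation $\sum_sg_s(\pi)$. At most $B$ facts of an epoch remain in the bank of $\pi$ when that epoch ends. Hence $G(\pi)$ exceeds $\sum_sg_s(\pi)$ by at most $B$ per epoch.

**Switches.** Given all the sampling choices, the $p_t$ are deterministic. The rule in step 2 then ensures that $\pi_t\sim p_t$. Within an epoch, it switches with probability
$$\tfrac12\|p_t-p_{t-1}\|_1\le\eta\langle w,|z_t-z_{t-1}|\rangle.$$
The coefficient of $X_I$ in $z_t$ jumps once from zero to at most $2K$, and is nonincreasing afterwards. Its total variation is at most $4K$. So the expected number of switches inside an epoch is at most $4K\eta D\le2$. In expectation, an epoch consists of at most three *runs* on which $\pi_t$ is constant.

**Reward on a run.** Suppose the learner follows $\pi'$ throughout an interval $J$. Under FIFO,
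$$\mathcal M_t\cap J=\mathcal M_t^{\pi'}\cap J\qquad(t\in J), \tag{2}$$
because both sides consist of the last $B$ or fewer facts added since $J$ began. All but at most $B$ facts of $J$ earn nothing for $\pi'$ after $J$ ends. The learner thus collects at least $\sum_{s\in J}g_s(\pi')-B$ from the facts of $J$.

The losses so far are $\frac32B+B+3B\le6B$ per epoch, which gives the first two terms of (1). Active leaves have expected total length at most $2rT$. It remains to show that an active leaf $I$ costs at most $q|I|$.

**Rent.** The probe costs at most $c|I|$.

**Freeze.** No fact is added after $s_I$ within $I$, so $s_I$ stays in the bank. Removing $I$ from the runs loses at most $|I|$ from $\sum_sg_s(\pi_s)$ and creates at most one more run. The cost is at most $|I|+B\le2|I|$.

**Borrow.** Simulate the virtual bank $\mathcal V_t=(\mathcal V_{t-1}\cup\{t\})\cap\mathcal M_t^{\pi_t}$. It has at most $B$ facts and satisfies (2) on each run. Assign each entering fact the lowest free slot, which it keeps while it is in the virtual bank.

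The real bank copies this assignment, with one exception. During an active leaf $I$, an independent uniformly random slot is reserved for $s_I$. Every virtual fact that occupies this slot during $I$ is discarded. At most $B+|I|$ facts are in the virtual bank during $I$, and the virtual bank does not depend on the reserved slots. The expected cost is therefore at most $(B+|I|)/B\le2|I|/B$. ∎

### A.4 Choice of Parameters

Take $\mu$ uniform, so that $\log(1/\mu(\pi))\le\Lambda$. For Theorem 1, use the cheaper of Rent and Freeze, so $q=c\wedge2$. For Theorem 2, use Borrow, so $q=2/B$.

Put $\tau=T/(B\Lambda)$ and $r=1\wedge(q^2\tau)^{-1/3}$, with $r=1$ if $q=0$. Then
$$\frac T{\sqrt{r\tau}}+qrT\ \lesssim\ \sqrt{BT\Lambda}+(qBT^2\Lambda)^{1/3}.$$
A learner that never probes has regret at most $T$. This suffices if $\sqrt{r\tau}<\ell$.

Otherwise, let $2^{K-1}$ be the largest power of two not exceeding $\sqrt{r\tau}/\ell$. Then $K\le\ell$ and $D\le B\tau\le T$. The bound (1) is at most $26\,\ell T/\sqrt{r\tau}+2qrT$. Taking the better of this and $T$ proves both upper bounds. ∎

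## Appendix B. Proof of the Lower Bounds

We first construct a random instance for two gates and then concatenate independent copies. The instance does not depend on the learner. By conditioning on its random choices, we may assume that the learner is deterministic.

### B.1 The Construction

**Arrivals.** Fix $n\ge1$. There are $4n+2$ *stages* of $2B$ rounds. In each of the first $4n$ stages, the first $B$ facts form a *burst* of color 1 or 2. All other facts are blank and have no utility. Gate $a\in\{1,2\}$ adds exactly the facts of color $a$.

Period $i\in\{1,\dots,n\}$ has two short bursts $F_i^a$ and two long bursts $S_i^a$. Each burst has a *span* of stages, throughout which its own gate holds it.

| Burst | Color | Arrival stage | Span |
|---|---|---|---|
| $F_i^1$ | 1 | $4i-3$ | $\{4i-3\}$ |
| $S_i^1$ | 1 | $4i-2$ | $\{4i-2,\,4i-1,\,4i\}$ |
| $F_i^2$ | 2 | $4i-1$ | $\{4i-1\}$ |
| $S_i^2$ | 2 | $4i$ | $\{4i,\,4i+1,\,4i+2\}$ |

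Each stage $3\le j\le4n$ lies in exactly one span of each color.

**Utilities.** Let $k=\lfloor\log_2n\rfloor+1$, and let $\rho(i)$ be $i$ with its lowest nonzero binary digit cleared. Following Dekel et al. (2014), set
$$W_0=0,\qquad W_i=W_{\rho(i)}+\xi_i,$$
where the $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent. Each $W_i$ is a sum of at most $k$ increments. The intervals $(\rho(i),i]$ have at most $k$ different lengths, and those of equal length are disjoint. So every index lies in at most $k$ of them.

Let $\phi(x)$ be $\frac14+x$ clipped to $[\frac18,\frac38]$. For $0<\epsilon\le\frac1{16}$, put $\delta_i=\phi(W_i+\epsilon)-\phi(W_i)\in[0,\epsilon]$. Give stage $j$ the weight
$$\lambda_j=\begin{cases}\phi(W_i)&j=4i,\\ 1/8&3\le j\le4n,\ 4\nmid j,\\ 0&\text{otherwise.}\end{cases}$$
Draw the better color $\theta\in\{1,2\}$ uniformly. A burst $\beta$ of period $i$ has value
$$v(\beta)=\sum_{j\in\mathrm{span}(\beta)}\lambda_j+\delta_i\mathbf 1\{\beta=S_i^\theta\}.$$
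Given $W$ and $\theta$, draw independent coins $Z(\beta)\sim\mathrm{Bernoulli}(v(\beta))$. The *query* of $\beta$ is the last round of its span. Every fact of $\beta$ has utility $Z(\beta)$ in that round and zero in all others.

All delays are at most $6B$, and long bursts have values in $[\frac18,\frac58]$. The long bursts are queried in the order $S_1^1,S_1^2,S_2^1,S_2^2,\dots$

A burst is *seen* if one of its facts is in the bank or a probe at its query. Let $A$ be the number of color changes in the sequence of seen long bursts. Let $\mathbb E_\theta$ denote expectation given $\theta$, and let $R_\theta$ be the corresponding expected regret against gate $\theta$.

### B.2 The Cost of Seeing Both Colors

Let $y(\beta)$ be the fraction of $\beta$ in the bank at the midpoint of the last stage of its span. Put $b_i=y(S_i^1)$.

**Lemma 5.** With $U=B$, every learner satisfies
$$R_1\ge U\,\mathbb E_1\sum_i\delta_i(1-b_i),\qquad R_2\ge U\,\mathbb E_2\sum_i\delta_ib_i. \tag{3}$$
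This includes learners that evict freely and observe all utilities. With $\gamma=c\wedge1$, a learner in the protocol of Section 3.1.1 also satisfies
$$R_1\ge\frac{\gamma U}{96}\,(\mathbb E_1A-2). \tag{4}$$

*Proof.* For $3\le j\le4n$, let $y_j^a$ be the value of $y$ on the burst of color $a$ whose span contains $j$. The facts counted by $y(\beta)$ are in the bank at the midpoint of every stage of its span. Therefore
$$e_j:=1-y_j^1-y_j^2\ge0.$$
Let $\Gamma=\sum_je_j$ and $P=\sum_t|\mathcal Q_t|$.

The learner earns at most $By(\beta)Z(\beta)$ from $\beta$, and $y(\beta)$ is fixed before $Z(\beta)$ is revealed. Its expected utility is thus at most
$$B\,\mathbb E_\theta\Big[\sum_j\lambda_j(1-e_j)+\sum_i\delta_iy(S_i^\theta)\Big].$$
Gate $\theta$ earns $B\,\mathbb E_\theta[\sum_j\lambda_j+\sum_i\delta_i]$. Subtracting, and reading $cP=0$ when probes are forbidden,
$$R_\theta\ge\mathbb E_\theta\Big[\frac{B\Gamma}8+cP+B\sum_i\delta_i\big(1-y(S_i^\theta)\big)\Big]. \tag{5}$$
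Since $e_{4i}\ge0$ means $1-y(S_i^2)\ge b_i$, this proves (3).

We now use FIFO. Suppose $y(S_i^1)>0$. Then a fact of $S_i^1$ is present at the midpoint of stage $4i$, and so is every fact added after it. In particular, the facts counted by $y(F_i^2)$ still occupy slots, although they are now useless. Hence $y(S_i^1)+y(F_i^2)+y(S_i^2)\le1$, which rearranges to
$$1-y(S_i^1)\le e_{4i-1}+e_{4i}.$$
In the same way, if $i<n$ and $y(S_i^2)>0$, then $1-y(S_i^2)\le e_{4i+1}+e_{4i+2}$. All these pairs of stages are disjoint. So at most $3\Gamma+1$ long bursts have $0<y<\frac23$.

A seen long burst with $y=0$ has a fact in a probe throughout the last $B$ rounds of its span. There are at most $P/B$ such bursts.

Delete both kinds from the sequence of seen long bursts. Each deletion removes at most two color changes. A remaining $S_i^1$ has $y^1_{4i}\ge\frac23$, and a remaining $S_i^2$ has $y^1_{4i}\le\frac13$. Each remaining color change therefore moves the sequence $(y^1_j)$ by at least $\frac13$.

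Between consecutive stages only one color starts a new burst. This gives $|y^1_{j+1}-y^1_j|\le e_j+e_{j+1}$, so $(y_j^1)$ has total variation at most $2\Gamma$. At most $6\Gamma$ color changes remain, and
$$A\le12\Gamma+2P/B+2.$$
Combining this with (5) proves (4). ∎

### B.3 The Information Bound

**Lemma 6.** Suppose the only random feedback of a deterministic learner consists of the coins of seen bursts. Suppose (3) holds for some $U>0$ and some functions $b_i\in[0,1]$ of that feedback.

(a) If $\sigma=0$ and $\epsilon=1/(20\sqrt n)$, then $R_1+R_2\ge U\sqrt n/40$. This remains true if all coins are revealed.

(b) Let $\gamma\in(0,1]$, $\sigma^2=1/(2048k)$ and $\epsilon=10^{-3}(\gamma/(nk^2))^{1/3}$. If (4) also holds, then
$$R_1+R_2\ge U\epsilon n/4\gtrsim U\gamma^{1/3}(n/k)^{2/3}.$$

*Proof.* In both cases Chebyshev's inequality gives $\mathbb P(|W_i|>\frac1{16})\le\frac18$. Outside this event, $\delta_i=\epsilon$.

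Let $\mathbb P_\theta$ be the law of any transcript that includes the feedback. If $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le\frac18$, Pinsker's inequality bounds the total variation distance by $\frac14$. Then (3) gives
$$R_1+R_2\ge U\epsilon\Big(n-\mathbb E_1\sum_ib_i+\mathbb E_2\sum_ib_i-\frac n4\Big)\ge\frac{U\epsilon n}2. \tag{6}$$

(a) The coins are independent, and only the $2n$ long coins depend on $\theta$. By Lemma 7, the divergence is at most $20n\epsilon^2\le\frac18$. Apply (6).

(b) Let $a_i$ be the color of the first seen long burst of period $i$. If there is none, let $a_i=a_{i-1}$, with $a_0=1$. Add to the transcript the number
$$Y_i=W_i+\epsilon\mathbf 1\{a_i=\theta\}.$$
Insert it just before the first seen long coin of period $i$, or at the query of $S_i^2$ if there is none. At that point the earlier transcript determines $a_i$, contains $Y_1,\dots,Y_{i-1}$, and is independent of $\xi_i$. We apply the chain rule for the divergence.

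*The numbers $Y_i$.* If $\rho(i)\ge1$, then $Y_i$ is conditionally Gaussian with variance $\sigma^2$ and mean
$$Y_{\rho(i)}+\epsilon\big(\mathbf 1\{a_i=\theta\}-\mathbf 1\{a_{\rho(i)}=\theta\}\big).$$
It contributes zero if $a_i=a_{\rho(i)}$, and $2\epsilon^2/\sigma^2$ otherwise. The sequence $(a_i)$ changes at most $A+1$ times, and each change lies in at most $k$ intervals $(\rho(i),i]$. There are also $k$ indices with $\rho(i)=0$, each contributing $\epsilon^2/(2\sigma^2)$. The total is at most $4096k^2\epsilon^2(A+2)$.

*The coins.* Short coins contribute zero. Given $Y_i$, the coin of $S_i^{a_i}$ has the same law under both values of $\theta$. The other long coin of period $i$ is seen only if both are seen, which happens in at most $A$ periods. Its two conditional means differ by at most $2\epsilon$, so it contributes at most $40\epsilon^2$.

Together these give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le5000\,k^2\epsilon^2(\mathbb E_1A+2).$$
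If $R_1\ge U\epsilon n/4$, we are done, because $R_2\ge0$ by (3). Otherwise (4) gives $\mathbb E_1A+2\le4+24\epsilon n/\gamma$. Since $k\le n$, we have $k^2\epsilon^2\le10^{-6}$. Also $k^2\epsilon^3n/\gamma=10^{-9}$. The divergence is then less than $\frac18$, and (6) applies. ∎

### B.4 Lower Bound in Theorem 1

If $2B\le T<12B$, present $B$ facts of each color. In round $2B$, give utility one to all facts of a uniformly random color. The better gate earns $B$ and any learner earns at most $B/2$ in expectation. The regret is $\Omega(T)$.

For $T\ge12B$, put
$$m=\lfloor\Lambda\rfloor\wedge\Big\lfloor\frac T{12B}\Big\rfloor,\qquad n=\Big\lfloor\frac T{12Bm}\Big\rfloor\ge1.$$
One copy of the construction takes $2B(4n+2)\le12Bn$ rounds. Concatenate $m$ independent copies and fill the remaining rounds with blanks.

In copy $l$, give colors 1 and 2 the contexts $+\mathbf e_l$ and $-\mathbf e_l$, where $\mathbf e_l$ is a standard basis vector. Give blanks the context $0$. The threshold gates in the theorem then realize every choice of one color per copy. One of them picks the better color in all copies.

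Facts left over from earlier copies have no further utility, and Lemma 5 does not need the bank to start empty. Conditioning on earlier copies, we apply Lemmas 5 and 6 to each copy and add. The two parameter choices in Lemma 6 give the lower bounds
$$\Omega\big(mB\sqrt n\big)\qquad\text{and}\qquad\Omega\big(mB(c\wedge1)^{1/3}(n/\ell)^{2/3}\big).$$
The second is needed only when $c>0$.

If $m=\lfloor T/(12B)\rfloor$, the first bound is $\Omega(T)$. Otherwise $m\ge\Lambda/2$ and $n\ge T/(24Bm)$. The two bounds are then
$$\Omega\big(\sqrt{BT\Lambda}\big)\qquad\text{and}\qquad\Omega\big(\ell^{-2/3}((c\wedge1)BT^2\Lambda)^{1/3}\big).$$
Some fixed sequence has regret at least the average, so the larger of the two bounds proves the claim. The first bound uses only (3) and Lemma 6(a). It therefore holds with free eviction and all utilities observed. ∎

### B.5 Lower Bound in Theorem 2

The bound $\Omega(T\wedge\sqrt{BT\Lambda})$ was just proved. It is $\Omega(T)$ unless $T\ge12B$ and $m=\lfloor\Lambda\rfloor$, so assume these conditions.

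Modify the construction as follows. A stage has $B$ rounds. Its first fact is a burst of size one, or a blank in the last two stages. Its other $B-1$ facts are *anchors*, each with utility one in the last round of that stage. Spans, weights and coins are unchanged. Policy $a$ keeps the latest fact of color $a$ and the anchors of the current stage.

Let $y(\beta)\in\{0,1\}$ indicate that $\beta$ is in the bank at its query, so that $\beta$ is seen exactly when $y(\beta)=1$. Define $b_i$ and $y_j^a$ as before. Put $e_j=|1-y_j^1-y_j^2|$ and $\Gamma=\sum_{j=3}^{4n}e_j$.

Compare the learner with policy $\theta$ stage by stage, as in (5). If $y_j^1+y_j^2=0$, it loses at least $\lambda_j\ge\frac18$. If $y_j^1+y_j^2=2$, it gains $\lambda_j\le\frac38$ but misses an anchor, for a net loss of at least $\frac58\ge\frac18+\epsilon$. In all other stages its loss is nonnegative. Hence
$$R_\theta\ge\mathbb E_\theta\Big[\frac\Gamma8+\epsilon\sum_iy(S_i^1)y(S_i^2)+\sum_i\delta_i\big(1-y(S_i^\theta)\big)\Big].$$
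Since $1-y(S_i^2)\ge b_i-y(S_i^1)y(S_i^2)$, condition (3) holds with $U=1$.

Both long bursts are seen in at most $\Gamma$ periods. Deleting those periods removes at most $4\Gamma$ color changes. Each remaining change moves $(y_j^1)$ by one, and this sequence again has total variation at most $2\Gamma$. So $A\le6\Gamma$, and (4) holds with $U=\gamma=1$.

Apply Lemma 6(b) to $m$ independent copies, with $m$ and $n$ as in Section B.4. The regret is
$$\Omega\big(m(n/\ell)^{2/3}\big)=\Omega\Big(\big(T^2\Lambda/(B^2\ell^2)\big)^{1/3}\Big).\qquad∎$$

## Appendix C. Proof of Corollary 1

Section A.4 uses the prior only through $\log(1/\mu(\pi))\le\Lambda$, which proves part 1. A switching schedule is itself a gate, and there are at most $N^{S+1}T^S$ schedules. This proves part 2. There are at most $2^{b(d+1)}$ gates in part 3.

For part 4, suppose first that the Littlestone dimension is $d<\infty$. Apply Theorem 1 to the gates given by Lemma 8. Since $\Lambda=O((d+1)\ell)$, the regret is $o(T)$.

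Suppose instead that the dimension is infinite. Take a shattered tree of depth $\lfloor T/(2B)\rfloor+1$. Call its root $x^+$, and move along the add edge. In each stretch of $2B$ rounds, present $B$ facts with context $x^+$, followed by $B$ facts whose context is the current node. In the last round of the stretch, give utility one to all facts of one of the two groups, chosen by a fair coin. Move along the skip edge if the first group was chosen, and along the add edge otherwise.

The gate that realizes the resulting path earns $B$ per stretch. Any learner earns at most $B/2$ per stretch in expectation, so its regret is linear. ∎

## Appendix D. Supplementary Lemmas

**Lemma 7.** We have $\mathrm{KL}(\mathcal N(a,\sigma^2)\|\mathcal N(b,\sigma^2))=(a-b)^2/(2\sigma^2)$. For $p,p'\in[\frac18,\frac58]$,
$$\mathrm{KL}(\mathrm{Bernoulli}(p)\,\|\,\mathrm{Bernoulli}(p'))\le10(p-p')^2.$$

*Proof.* The Gaussian identity is standard. For the second claim, $\log x\le x-1$ bounds the divergence by $(p-p')^2/(p'(1-p'))$, and $p'(1-p')\ge\frac7{64}$. ∎

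**Lemma 8 (Ben-David et al., 2009).** Let a class of binary functions have Littlestone dimension $d$. For each $T$ there is a set of at most $(T+1)^d$ experts, each predicting in round $t$ from $x_1,\dots,x_t$ alone, with the following property. For every sequence $x_1,\dots,x_T$ and every function in the class, some expert agrees with that function in all $T$ rounds.
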